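# REGRESSION WITH A VANISHING DESIGN DENSITY: MINIMAX RATES FOR QUOTIENTS OF SMOOTH FUNCTIONS AND THE LIMITS OF RETRACTED KERNEL ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Summary

A regression function is a quotient $r=h/g$, where $g$ is the design density. We study its prediction error when $g$ and $h$ lie in a Hölder ball of order $s$ on the $d$-dimensional torus and $g$ has no lower bound. For bounded responses, the local minimax risk around each such $g$ is determined up to constants. A single estimator, which uses only an upper bound for $s$, attains this risk at every $g$. The same estimator attains the minimax rate $n^{-(1-2/q)s/(s+d)}$ when the response has only a bounded moment of order $q>2$. For bounded responses, compactly supported kernels and nonrandom windowwidths, we also find the exact order of the maximal risk of the retracted kernel estimate. It can attain the minimax rate if and only if $s\le6$.

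*Key words and phrases:* Regression curve, vanishing density, retraction, local minimax risk, adaptation, saturation.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Let $g$ be the density of $X$, and put $r(x)=\mathrm E(Y\mid X=x)$ and $h=rg$. When an estimate $\hat r$ is used in place of $r$ to predict a new response, the mean square error increases by

$$R(\hat r,P)=\mathrm E\int(\hat r-r)^2g ,$$

where $P$ is the law of $(X,Y)$.

The classical estimate of $r$ is a quotient $\hat h/\hat g$ of kernel estimates. Because its denominator can be near zero, Singh and Ahmad [16] retracted it to an interval $[-c_n,c_n]$. Assuming $s$ derivatives for $g$ and $h$, they obtained a mean square error of order $c_n^2n^{-2s/(2s+1)}$ at points of the line where $g>0$. They left open the choice of $c_n$ and the exact size of the error. Their constants also diverge as $g$ tends to zero, which is the case that retraction is meant for. Later studies of the quotient, by Doukhan and Lang [7], Comte and Marie [6] and Bertin, Fermin and Padrino [3], concern a fixed point or a set where $g$ is bounded below.

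If $r$ itself is assumed smooth, much is known about irregular designs; see Györfi, Kohler, Krzyżak and Walk [11], Gaïffas [9], Antoniadis, Pensky and Sapatinas [1] and Zamolodtchikov [21]. These results do not apply when smoothness is a property of the joint law, as in a two-class problem with smooth class densities. For example, $g=\varepsilon+x^2$ and $h=\varepsilon$ give an arbitrarily narrow peak in $r$. Wibisono, Wu and Yang [19] and Zhang, Yin, Liang and Liu [22] treat one special quotient without a lower bound, the score of a Gaussian convolution. In density estimation, Birgé [4] showed that small values of a density slow the Hellinger rate. Patschkowski and Rohde [13] found pointwise rates that depend on the value of the density for $s\le2$, and Ray and Schmidt-Hieber [14] studied a flatness condition suited to larger $s$. The level $n^{-s/(s+d)}$ is familiar from that literature.

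We ask how well $Y$ can be predicted under the smoothness assumption of [16] alone, and whether the retracted quotient achieves this. We allow every $s>0$ and every $d$, and put no condition on the zeros of $g$. To our knowledge the following answers are new.

1. For $|Y|\le1$, the minimax risk in a shrinking Hellinger neighbourhood of $g$ has the order of an explicit quantity $\rho_n(g)$. This ranges from Stone's [18] rate $n^{-2s/(2s+d)}$ to $n^{-s/(s+d)}$.

2. One estimator, given only an upper bound for $s$, has risk at most a constant times $c^2\rho_n(g)+\mathrm E(|Y|-c)_+^2$ for all $1\le c\le n$. Under $\mathrm E|Y|^q\le1$, $q>2$, this gives the minimax rate $n^{-(1-2/q)s/(s+d)}$. No logarithm is lost.

3. For $|Y|\le1$, a compactly supported kernel and a nonrandom windowwidth, the maximal risk of the retracted quotient has a bias term, a variance term, and one more term for each positive even integer below $s$. The quotient can be minimax exactly when $s\le6$. In dimension one its rate never improves on $n^{-6/7}$.

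Section 2 defines the estimators. Section 3 proves the upper bound and Section 4 the matching lower bounds. Section 5 treats the kernel quotient, and Section 6 contains remarks.

Throughout, $X$ takes values in $\mathbb T=\mathbb R^d/\mathbb Z^d$. After rescaling, this covers smooth densities with compact support in $\mathbb R^d$. Distances and balls $B(x,\delta)$ refer to the maximum norm, $\mu$ is the law of $X$, and integrals without limits are over $\mathbb T$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and on the quantities $s,S,L,q,K$ introduced below. The sample size is assumed to exceed a constant of the same kind.

## 2. Estimators of the regression curve

Let $k=\lceil s\rceil-1$. Write $\|f\|_s$ for the sum of $\max_{j\le k}\sup|D^jf|$ and the Hölder constant of $D^kf$ with exponent $s-k$. Let $\mathcal P(s,L)$ be the set of laws with

$$\mathrm EY^2<\infty,\qquad \|g\|_s\le L,\qquad \|h\|_s\le L .$$

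For $2<q\le\infty$, let $\mathcal P_q(s,L)$ be the subset on which the $L^q$ norm of $Y$ is at most one. As in [16], $\{y\}_c$ is the point of $[-c,c]$ nearest to $y$. Quotients with zero denominator are set to zero.

Let $K$ be a bounded kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,k$. For $0<\delta\le1/4$, the retracted kernel estimate is

$$r^*=\{\hat h/\hat g\}_1,\qquad \hat h(x)=\frac1{n\delta^d}\sum_iY_iK\Big(\frac{X_i-x}\delta\Big),\tag{2.1}$$

where $\hat g$ is obtained from $\hat h$ by replacing each $Y_i$ by one.

For $a\ge0$ put

$$\Phi(a,u)=\frac{u^2}{a+|u|}.$$

Let $\delta_0$ be the power of two with $\delta_0\le n^{-1/(s+d)}<2\delta_0$. Dyadic cubes of side $\delta_0$ are called *base cubes*. Define

$$\rho_n(g)=\inf_{E,Z}\Big[\mu(E^c)+\frac{|Z|}n+\int_E\Phi\big(g(x),\operatorname{dist}(x,Z)^s\big)\,dx\Big],\tag{2.2}$$

where $E$ runs over unions of base cubes and $Z$ over nonempty finite sets. The three terms are the costs of abandoning $E^c$, of fitting a polynomial around each point of $Z$, and of the Taylor remainders. Since $Z$ should depend on $g$, our second estimator updates $Z$ and an estimate of $g$ in turn.

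**The fitting step.** Suppose we are given a set $E$, an integrable $a\ge0$ on $E$, an $N$-dimensional space $V\subset L^1(E)$, a number $t>0$, and observations $(X_i,U_i)$, $i\le p$. Define a norm on $L^1(E)$ by

$$\|v\|_*=\sup_{\chi\in\mathcal X}\int_E\chi v,\qquad \mathcal X=\Big\{\chi:\ |\chi|\le 1_E,\ \int_E\chi^2a\le t\Big\}.$$

The unit sphere of $V$ has a $1/4$-net of at most $9^N$ points. For each net point $v$ choose $\chi\in\mathcal X$ with $\int\chi v\ge3/4$. The resulting functions $\chi_l$ satisfy $\max_l\int\chi_lv\ge\|v\|_*/2$ on $V$. The *fit* $\hat u$ is the first element of a fixed dense sequence in $V$ that minimizes, to within $t$,

$$\max_l\Big|\frac1p\sum_{i\le p}U_i\chi_l(X_i)-\int_E\chi_lv\Big|.\tag{2.3}$$

This is a minimum distance estimate in the manner of Yatracos [20]. Its repeated use at shrinking radii follows the localization idea of Le Cam [12].

**The candidates.** Fix $S>0$, and split the sample into four parts of size $n'=\lfloor n/4\rfloor$. A candidate is indexed by $\lambda=(\ell,\sigma,c,\eta)$. Here $\sigma\in(0,S]$ is a multiple of $1/\log n$, and

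$$\ell\in[1/(2n),1],\qquad c\in[1,2n],\qquad \eta=2^{-J}\in[(\log n)^2/n,1]$$

are powers of two.

Let $E$ be the union of the dyadic cubes of side $\ell$ that contain a design point from the first part. Given $a$ and $p$, choose $Z$ to minimize

$$\frac{|Z|}p+\int_E\Phi\big(a,\operatorname{dist}(\cdot,Z)^\sigma\big)\tag{2.4}$$

to within a factor of two. Let $V(a,p)$ be the space of functions on $E$ that are polynomials in $x-z$, of degree at most $S$, on the Voronoi cell of each $z\in Z$. Ties between cells are broken in a fixed order.

Start with $a_0=0$. For $j=0,\dots,J-1$, take $n_j=\lfloor2^{j-J}n'\rfloor$ unused observations from the second part. Compute the fit with

$$a=a_j,\qquad V=V(a_j,n_j),\qquad t=2^{-17-j},\qquad U_i=1,$$

and let $a_{j+1}$ be its positive part. Then compute the fit $\hat u$ from the third part, with $a=a_J$, $V=V(a_J,n')$, $t=\eta$ and $U_i=\{Y_i\}_c/c$. The candidate is

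$$f_\lambda=c\,\{\hat u/a_J\}_1\,1_E .$$

**The estimator.** Let $\tilde r$ be the candidate that minimizes

$$P'(Y-f_\lambda(X))^2+c_\lambda^2(\log n)^2/n,\tag{2.5}$$

where $P'$ is the average over the fourth part and $c_\lambda$ is the component $c$ of $\lambda$. The construction depends only on $n$, $d$ and $S$.

## 3. An upper bound for the prediction error

Write $\beta(c)=\mathrm E(|Y|-c)_+^2$ and $\|f\|^2=\int f^2g$.

**THEOREM 3.1.** *Let $0<s\le S$. For every $P\in\mathcal P(s,L)$,*

$$R(\tilde r,P)\lesssim\inf_{1\le c\le n}\big[c^2\rho_n(g)+\beta(c)\big].\tag{3.1}$$

*Moreover,*

$$n^{-2s/(2s+d)}\lesssim\rho_n(g)\lesssim n^{-s/(s+d)}.\tag{3.2}$$

The proof uses four lemmas. For a given set $E$, put

$$D_a(u)=\int_E\Phi(a,u),\qquad H^2(a,b)=\int_E(\sqrt a-\sqrt b)^2 .$$

The function $\Phi$ is convex in each argument and increasing in $|u|$. It satisfies $\Phi(a,Mu)\le M^2\Phi(a,u)$ for $M\ge1$. Hence $D_a(u+v)\le2D_a(u)+2D_a(v)$. Also $H^2(a,b)\le2D_a(b-a)$, because $2(\sqrt a+\sqrt b)^2\ge a+|b-a|$.

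**LEMMA 3.1.** *For $a,b\ge0$ and $0<\theta\le1$,*

$$\Phi(b,u)\le\frac5\theta\,\Phi(a,u)+\theta(\sqrt a-\sqrt b)^2 .$$

PROOF. If $b\ge a/4$, then $\Phi(b,u)\le4\Phi(a,u)$. Otherwise $(\sqrt a-\sqrt b)^2\ge a/4$, and we use $\Phi(b,u)\le|u|$. If $|u|\le\theta a/4$, the second term suffices. If not, then $a+|u|\le5|u|/\theta$, and the first term suffices. ∎

**LEMMA 3.2.** *In the fitting step, let the observations be i.i.d., with design density $g$ and $|U|\le1$. Put $u(x)=g(x)\mathrm E(U\mid X=x)$. Suppose that, for some $\kappa\ge1$ and $v_0\in V$,*

$$H^2(a,g)\le\kappa t,\qquad D_a(u-v_0)\le t,\qquad N\le pt/(50\kappa).$$

*Then $D_a(\hat u-u)\le256t$ with probability at least $1-2e^{-pt/(20\kappa)}$.*

PROOF. We first show that, for every $v$,

$$\|v\|_*\le t+D_a(v),\qquad D_a(v)\le\max(t,\|v\|_*^2/t).\tag{3.3}$$

If $|\chi|\le1$, then

$$2|\chi v|\le\chi^2(a+|v|)+\Phi(a,v)\le\chi^2a+|\chi v|+\Phi(a,v).$$

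This gives the first inequality. If $D_a(v)>t$, the function $\chi=(t/D_a(v))^{1/2}v/(a+|v|)$ belongs to $\mathcal X$ and has $\int\chi v=(tD_a(v))^{1/2}$. This gives the second.

For $\chi\in\mathcal X$, the variance of $U\chi(X)$ is at most $\int\chi^2g\le2t+2\kappa t$. By Bernstein's inequality, the averages in (2.3) are all within $t$ of their means $\int\chi_lu$, except with probability at most

$$2\cdot9^Ne^{-pt/(10\kappa)}\le2e^{-pt/(20\kappa)}.$$

Suppose they are. Since $\|u-v_0\|_*\le2t$, the criterion (2.3) is at most $3t$ at $v_0$, and so at most $4t$ at $\hat u$. Thus $\|\hat u-v_0\|_*\le14t$ and $\|\hat u-u\|_*\le16t$. Now apply (3.3). ∎

**LEMMA 3.3.** *Let $\ell=\delta_0$ and $s-1/\log n\le\sigma\le s$. For the random set $E$ of Section 2, put*

$$\Gamma=\mu(E^c)+\inf_Z\Big[\frac{|Z|}n+\int_E\Phi\big(g,\operatorname{dist}(\cdot,Z)^\sigma\big)\Big].$$

*Then $\mathrm E\,\Gamma\lesssim\rho_n(g)$.*

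PROOF. Let $(E_1,Z_1)$ attain (2.2) to within a factor of two. Form $Z$ by adding to $Z_1$ the centres of the base cubes in $E\setminus E_1$. The expected number of these cubes is at most $n\mu(E_1^c)$. Each contributes at most $1/n+\delta_0^{d+\sigma}\lesssim1/n$ to the bracket.

On $E\cap E_1$, changing the exponent from $s$ to $\sigma$ multiplies $\Phi(g,\operatorname{dist}(\cdot,Z_1)^s)$ by at most $e^2$ wherever the distance is at least $1/n$. The remaining set contributes at most $|Z_1|(2/n)^d$.

It remains to bound $\mu(E_1\setminus E)$. A base cube $Q\subset E_1$ contributes to its expectation at most

$$\mu(Q)e^{-n'\mu(Q)}\lesssim\frac1{n(1+n\mu(Q))}.$$

The cubes that meet $Z_1$ therefore contribute $\lesssim|Z_1|/n$. For any other cube, $\operatorname{dist}(\cdot,Z_1)\ge\delta_0/4$ on the concentric cube $Q'$ of half the side. Jensen's inequality gives

$$\int_{Q'}\Phi\big(g,(\delta_0/4)^s\big)\gtrsim\frac1{n(1+n\mu(Q))}.\tag{3.4}$$

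Summing over $Q$ completes the proof. ∎

The next lemma is a form of the usual hold-out inequality (compare [11], Chapter 7) for unbounded responses.

**LEMMA 3.4.** *Conditionally on the first three parts of the sample, for every index $\lambda$,*

$$\mathrm E\|\tilde r-r\|^2\lesssim\|f_\lambda-r\|^2+\beta(c_\lambda)+c_\lambda^2(\log n)^2/n .$$

PROOF. Put $c=c_\lambda$ and $r_c(x)=\mathrm E(\{Y\}_c\mid X=x)$, so that $\|r_c-r\|^2\le\beta(c)$. Write $Y-f_\lambda(X)=\xi+b$ with $\xi=\{Y\}_c-r_c(X)$. Then $\mathrm Eb^2\lesssim\beta(c)+\|f_\lambda-r\|^2$.

For any index $\lambda'$ put $\Delta=f_{\lambda'}-f_\lambda$, $\bar c=c+c_{\lambda'}$ and $W=\Delta^2/2-2\xi\Delta$. Let $\pi_{\lambda'}$ be the penalty in (2.5). If $\lambda'$ is selected, then (2.5) and $2b\Delta\le\Delta^2/2+2b^2$ give

$$P'W+\pi_{\lambda'}\le2P'b^2+\pi_\lambda.\tag{3.5}$$

For fixed $\lambda'$ we have $\mathrm EW=\|\Delta\|^2/2$, $|W|\lesssim\bar c^2$ and $\mathrm EW^2\lesssim\bar c^2\|\Delta\|^2$. By Bernstein's inequality, $\|\Delta\|^2/4-P'W$ exceeds $C\bar c^2y/n$ with probability at most $e^{-y}$. Integrating over $y\ge4\log n$ gives

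$$\|\Delta\|^2/4\le P'W+\pi_\lambda+\pi_{\lambda'}+\zeta_{\lambda'},$$

where $\zeta_{\lambda'}\ge0$ and $\mathrm E\zeta_{\lambda'}\lesssim n^{-3}$. There are $O((\log n)^4)$ indices, so (3.5) proves the lemma. ∎

PROOF OF THEOREM 3.1. For the upper bound in (3.2), take $E=\mathbb T$ and let $Z$ consist of the centres of the base cubes. For the lower bound we may suppose $\mu(E)\ge1/2$, so that $E$ has volume at least $1/(2L)$. On half of $E$ we then have $\operatorname{dist}(\cdot,Z)\gtrsim|Z|^{-1/d}$. The bracket in (2.2) is therefore $\gtrsim|Z|/n+|Z|^{-2s/d}\gtrsim n^{-2s/(2s+d)}$.

To prove (3.1), round $c$ up to a power of two, take $\ell$ and $\sigma$ as in Lemma 3.3, and condition on $E$. Let $\eta$ be the smallest admissible value with

$$\eta\ge\Lambda\big(\Gamma+\rho_n(g)+\beta(c)/c^2\big),\tag{3.6}$$

where $\Lambda$ is a large constant. We shall show that

$$\mathrm E\big(\|f_\lambda-r\|^2\mid E\big)\lesssim c^2(\Gamma+\rho_n(g))+\beta(c).\tag{3.7}$$

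The bound $\|f_\lambda-r\|^2\lesssim c^2+\beta(c)$ always holds. It gives (3.7) with $\eta=1$ if the right side of (3.6) exceeds one, so we may assume that it does not.

Put $\eta_j=2^{-j}$ and $n_J=n'$. Suppose that $H^2(a_j,g)\le\eta_j$, as is true for $j=0$. We have $n/n_j\lesssim\eta_j/\eta$. By Lemma 3.1, the value of (2.4) at the set $Z$ chosen for $(a_j,n_j)$ is at most

$$C\theta^{-1}(\eta_j/\eta)\Gamma+2\theta\eta_j\le\zeta\eta_j .$$

Here $\zeta$ is as small as we please if $\theta$ is first chosen small and $\Lambda$ then large. Consequently $\dim V(a_j,n_j)\lesssim\zeta n_j\eta_j$. Taylor expansion at the points of $Z$ approximates $g$ and $h$ to within $C\operatorname{dist}(\cdot,Z)^\sigma$. It gives $v_g,v_h\in V(a_j,n_j)$ with

$$D_{a_j}(g-v_g)+D_{a_j}(h-v_h)\lesssim\zeta\eta_j.\tag{3.8}$$

For $j<J$, Lemma 3.2 now applies with $\kappa=2^{17}$. Outside its exceptional event, Lemma 3.1 with $\theta=1/8$ gives

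$$H^2(a_{j+1},g)\le2D_g(\hat u-g)\le80\cdot256\cdot2^{-17}\eta_j+\eta_j/4\le\eta_{j+1}.$$

By induction, $a=a_J$ satisfies $H^2(a,g)\le\eta$.

In the last fit, $u=gr_c/c$. Since $D_g(u-h/c)\le\beta(c)/c^2$, Lemma 3.1 and (3.8) give

$$D_a(u-v_h/c)\le80\beta(c)/c^2+\eta/4+C\zeta\eta\le\eta .$$

Lemma 3.2 with $\kappa=1$ yields $D_a(\hat u-u)\le256\eta$. The exceptional events have total probability $\lesssim(\log n)e^{-n\eta/C}$, which is $\lesssim1/n$ by (3.2) and (3.6).

On $E$ we have

$$g\big(\{\hat u/a\}_1-u/g\big)^2\lesssim\Phi(a,\hat u-u)+(\sqrt a-\sqrt g)^2 .$$

Indeed, if $a\notin[g/4,4g]$, the left side is at most $4g\le16(\sqrt a-\sqrt g)^2$. Otherwise the difference in parentheses has absolute value at most $\min\{2,(|\hat u-u|+|a-g|)/a\}$, and the claim follows. Hence $\|f_\lambda-r_c\|^2\lesssim c^2(\eta+\mu(E^c))$ outside the exceptional events. This proves (3.7).

Lemmas 3.3 and 3.4 now give (3.1), since $(\log n)^2/n\lesssim\rho_n(g)$. ∎

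*Remark 3.1.* Inequality (3.1) has the same two terms as inequality (3.13) of [16]. It contains no factor $1/g$, and the estimator balances the two terms by itself. If $g$ is bounded below, a regular grid $Z$ shows that $\rho_n(g)$ has the order $n^{-2s/(2s+d)}$.

## 4. Lower bounds and minimax rates

In this section $H^2$ is taken over all of $\mathbb T$. For a density $g$, let $\mathcal N_n(g)$ be the set of laws in $\mathcal P_\infty(s,L)$ whose design density $g'$ satisfies $H^2(g',g)\le\rho_n(g)$.

**THEOREM 4.1.** *Uniformly over all densities $g$ with $\|g\|_s\le L-1$,*

$$\inf_{\hat r}\sup_{P\in\mathcal N_n(g)}R(\hat r,P)\asymp\rho_n(g).$$

*If $s\le S$, the estimator $\tilde r$ attains this order for every such $g$.*

**THEOREM 4.2.** *For $2<q\le\infty$ and $L\ge L_0(s,d)$,*

$$\inf_{\hat r}\sup_{P\in\mathcal P_q(s,L)}R(\hat r,P)\asymp n^{-(1-2/q)s/(s+d)}.$$

*If $s\le S$, the estimator $\tilde r$ attains this order.*

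We use Assouad's lemma [2] in the following form. Let $P_\omega$, $\omega\in\{-1,1\}^N$, be laws, and let $A_1,\dots,A_N$ be disjoint sets. Suppose that, whenever $\omega$ and $\omega'$ differ only in coordinate $j$, the squared Hellinger distance between $P_\omega$ and $P_{\omega'}$ is $\lesssim1/n$ and

$$\int_{A_j}(r_\omega-r_{\omega'})^2\min(g_\omega,g_{\omega'})\gtrsim b_j .$$

Then every estimator has maximal risk $\gtrsim\sum b_j$.

For a cube $Q$, write $\ell_Q$ for its side and $3Q$ for the concentric cube of side $3\ell_Q$.

**LEMMA 4.1.** *There is a finite family of cubes $Q$, with $\ell_Q\le1/4$ and disjoint triples $3Q$, and numbers $b_Q\ge0$ such that*

$$b_Q\le\frac1n,\qquad b_Q\lesssim\int_Q\Phi(g,\ell_Q^s),\qquad\sum b_Q\gtrsim\rho_n(g).$$

PROOF. It suffices to find such a family in which each triple meets a bounded number of others. The family can then be divided into a bounded number of classes with disjoint triples, and we keep the class with the largest sum.

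Let $E$ be the union of the base cubes with $\mu(Q)\ge1/n$. If $\mu(E^c)\ge\rho_n(g)/2$, take the other base cubes, with $b_Q=\mu(Q)$, and use (3.4).

Otherwise $\mu(E)\ge1/2$. Let $\delta(x)$ be the largest solution of

$$\int_{B(x,\delta)\cap E}\Phi(g,\delta^s)=1/n .$$

The left side is continuous and nondecreasing in $\delta$. It is at most $2^d\delta^{s+d}$, and it is bounded below at $\delta=1/2$. Thus $\delta_0\lesssim\delta(x)<1/2$. Since $B(x,\delta)\subset B(y,\delta+|x-y|)$, the function $\delta(\cdot)$ is 1-Lipschitz. Put

$$I=\int_E\Phi\big(g(x),\delta(x)^s\big)\,dx .$$

Construct $Z$, starting from the empty set, by repeatedly adding a point that minimizes $\delta(x)$ among those with $\operatorname{dist}(x,Z)\ge4\delta(x)$. The process stops, and then $\operatorname{dist}(x,Z)<4\delta(x)$ everywhere. The balls $B(z,\delta(z))$, $z\in Z$, are disjoint.

On such a ball, $\delta(y)\ge\delta(z)/2$. Otherwise a point chosen before $z$ would lie within $2\delta(z)$ of $y$, and so within $3\delta(z)$ of $z$. Each ball therefore contributes at least $4^{-s}/n$ to $I$. Thus $|Z|/n\lesssim I$, and (2.2) gives $\rho_n(g)\lesssim I$.

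Now partition $\mathbb T$ into the maximal dyadic cubes with $8\ell_Q\le\inf_Q\delta$. On $3Q$ we have $7\ell_Q\le\delta\le19\ell_Q$, so each triple meets a bounded number of others. The numbers $b_Q=\int_{Q\cap E}\Phi(g,\ell_Q^s)$ are at most $1/n$, and their sum is $\gtrsim I$. ∎

PROOF OF THEOREM 4.1. Lemma 3.1 and the inequality $g'\le2g+2(\sqrt{g'}-\sqrt g)^2$ give

$$\rho_n(g')\lesssim\rho_n(g)+H^2(g',g).$$

The upper bound follows from Theorem 3.1 with $c=1$.

For the lower bound, take the cubes of Lemma 4.1. Let $\varphi_Q$ be rescaled copies of a fixed smooth function with values in $[0,1]$, equal to one on $Q$ and supported in $3Q$. There is a constant $\alpha>0$ such that $\|\sum\pm\alpha_Q\varphi_Q\|_s\le1$ whenever $0\le\alpha_Q\le\alpha\ell_Q^s$.

Multiply the $b_Q$ by a common factor, at most one, so that

$$b_Q\le\int_Q\Phi(g,\alpha\ell_Q^s),\qquad \rho_n(g)\lesssim\sum b_Q\le\rho_n(g)/4 .$$

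By continuity, choose $\alpha_Q\le\alpha\ell_Q^s$ with $\int\Phi(g,\alpha_Q\varphi_Q)=b_Q$. Put $F=\sum\alpha_Q\varphi_Q$ and $M=1+\int F\in[1,2]$. Let $Y=\pm1$, with

$$g'=\frac{g+F}M,\qquad h_\omega=\frac1{2M}\sum\omega_Q\alpha_Q\varphi_Q .$$

We have $H^2(g+F,g)\le\sum b_Q$ and $|\sqrt M-1|\le H(g+F,g)$. Hence $H^2(g',g)\le4\sum b_Q$, and all these laws belong to $\mathcal N_n(g)$.

Changing $\omega_Q$ changes the regression function only on $3Q$, and $\int(r_\omega-r_{\omega'})^2g'=b_Q/M$. Since $|r_\omega|\le1/2$, the squared Hellinger distance between the two laws is $\lesssim b_Q\le1/n$. Assouad's lemma completes the proof. ∎

PROOF OF THEOREM 4.2. For $q<\infty$ we have $\beta(c)\le c^{2-q}$, and for $q=\infty$ we have $\beta(1)=0$. The upper bound follows from Theorem 3.1 with $c=n^{s/(q(s+d))}$.

For the lower bound, fix a smooth density $\psi$ that vanishes on $\{|x_1|\le3/8\}$. Put $\gamma=\delta_0^s$ and $c=\gamma^{-1/q}$. For each base cube $Q$ in that slab, let $\varphi_Q$ be a rescaled copy of a fixed nonzero smooth function, supported in $Q$, with integral zero and $|\varphi_Q|\le1/2$. Set

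$$g_\omega=\gamma+(1-\gamma)\psi+\gamma\sum\omega_Q\varphi_Q .$$

Let $Y\in\{0,c\}$, with $\mathrm P(Y=c\mid X=x)=\gamma/(4g_\omega(x))$. Then $h=c\gamma/4$ is constant, and the laws belong to $\mathcal P_q(s,L)$.

Neighbouring laws have squared Hellinger distance $\lesssim\gamma\delta_0^d\le1/n$. On $Q$ we have $r_\omega=c/(4+4\omega_Q\varphi_Q)$, so Assouad's lemma applies with $b_Q=c^2\gamma\delta_0^d$. The sum is of order $\gamma^{1-2/q}$. ∎

The following example shows that the effect of a zero depends on the dimension.

**COROLLARY 4.1.** *If $s>2$ and $g(x)=2\sin^2(\pi x_1)$, then*

$$\rho_n(g)\asymp n^{-2s/(2s+d)}+n^{-3s/(3s+2d-2)}.$$

*Thus Stone's rate is the local minimax rate at this $g$ if and only if $d\le4$.*

PROOF. Put $z=|x_1|$, $\delta_1=n^{-2/(3s+2d-2)}$ and $\delta_2=n^{-1/(2s+d-2)}$. The second term of the assertion equals $\delta_1^{3s/2}=\delta_1^{1-d}/n$, and $\delta_1/\delta_2$ is a negative power of $n$.

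For the upper bound take $E=\mathbb T$. Let $Z$ consist of a $\delta_1$-grid on $\{z=0\}$ and a net of local spacing $(z^2/n)^{1/(2s+d)}$ on $\{z\ge\delta_2\}$. The region $z<\delta_2$ contributes $\lesssim\delta_1^{3s/2}+\delta_2^{2s-1}\lesssim\delta_1^{3s/2}$. The rest contributes at most a constant times

$$n^{-2s/(2s+d)}\int_{\delta_2}^1z^{-2d/(2s+d)}dz .$$

This is $\lesssim n^{-2s/(2s+d)}$ if $d<2s$, and $\lesssim\delta_2^{1-d}(\log n)/n\lesssim\delta_1^{3s/2}$ otherwise.

For the lower bound, by (3.2), only the second term is in question. We may assume that $|Z|$ is less than a small multiple of $\delta_1^{1-d}$. If $E$ omits half of the base cubes in $\{0\le x_1<\delta_0\}$, then $\mu(E^c)\gtrsim\delta_0^3\gtrsim\delta_1^{3s/2}$. Otherwise a fixed fraction of the thinner slab $\{0\le x_1\le\delta_1^{s/2}\}$ lies in $E$ at distance at least $\delta_1$ from $Z$. The integrand in (2.2) is $\gtrsim\delta_1^s$ there. ∎

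## 5. Exact order of the risk of retracted kernel estimates

Put $\nu=1/(n\delta^d)$ and

$$\Psi_n(\delta)=\min\Big\{1,\ \delta^s+\nu+\sum_{1\le m<s/2}(\delta^{2m}\nu)^{(2m+1)/(4m)}\Big\},$$

where $m$ runs over integers. The term with index $m$ comes from zeros of $g$ of order $2m$.

**THEOREM 5.1.** *Let $K$ be as in Section 2, and let $0<\delta\le1/4$ be nonrandom. Then*

$$\sup_{P\in\mathcal P_\infty(s,L)}R(r^*,P)\lesssim\Psi_n(\delta).$$

*If $L\ge L_0(s,d)$, every estimator of the form $\hat r(x)=T(x,\hat h(x),X_1,\dots,X_n)$ has maximal risk $\gtrsim\Psi_n(\delta)$ over the same class.*

The lower bound covers both estimators of [16] with such a kernel, whatever the windowwidth of the denominator and the sequence $c_n$.

We first need two lemmas on nonnegative smooth functions. Put $G=g+\delta^s$. Partition $\mathbb T$ into equal cubes $Q$ with side between $\delta/2$ and $\delta$. Let $Q^*$ be the closed $\delta$-neighbourhood of $Q$, and put $A_Q=\max_{Q^*}G$. As in the decomposition of Fefferman and Phong [8], introduce a local scale

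$$\tau(x)=\max\Big\{\delta,\ \max_{0\le j\le k}|D^jg(x)|^{1/(s-j)}\Big\},\qquad t_Q=\max_{Q^*}\tau .$$

Then $\delta\le\tau\lesssim1$. By Taylor's formula, if $|y-x|\le2c_1\tau(x)$, then

$$|D^jg(y)-D^jg(x)|\le Cc_1^{s-k}\tau(x)^{s-j},\qquad 0\le j\le k.\tag{5.1}$$

For a small constant $c_1$ this gives $\tau(y)\asymp\tau(x)$. In particular, $\tau\asymp t_Q$ on $Q^*$.

**LEMMA 5.1.** *For each $Q$, either $G\gtrsim A_Q$ on $Q$, or there is an integer $1\le m<s/2$ such that*

$$A_Q\lesssim t_Q^{s-2m}\delta^{2m},\qquad|\{x\in Q:G(x)\le y\}|\lesssim|Q|(y/A_Q)^{1/(2m)}\quad(y>0).$$

PROOF. We argue along rays from a maximum point, as Brudnyi and Ganzburg [5] do. Let $x_0\in Q^*$ satisfy $G(x_0)=A_Q$, and put $M=3\sqrt d$. Add a suitable multiple of $\delta^s$ to the Taylor polynomial of $g$ at $x_0$. The resulting polynomial $\Pi$ satisfies $G\le\Pi\lesssim G$ within distance $(M+1)\delta$ of $x_0$.

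Let $m\ge0$ be the least integer such that

$$2m+2\ge s\quad\text{or}\quad A_Q>\Lambda t_Q^{s-2m-2}\delta^{2m+2},$$

where $\Lambda$ is a large constant. If $m\ge1$, minimality gives $2m<s$ and the stated bound for $A_Q$.

For a Euclidean unit vector $e$, put $p(u)=\Pi(x_0+u\delta e)$. Then $p(0)\ge A_Q$. Since $t_Q\ge\delta$, the coefficients of $p$ of order at least $2m+2$ are $\lesssim A_Q/\Lambda$.

Suppose that $p$ had $2m+2$ roots in the disc $|u|\le M+1$. It would then be divisible by a monic polynomial of degree $2m+2$ with bounded coefficients. In long division, the quotient is a bounded linear function of the coefficients of $p$ of order at least $2m+2$. This would give $p(0)\lesssim A_Q/\Lambda$, which is false for large $\Lambda$.

The roots in the disc are not real, since $p>0$ on $[-M-1,M+1]$. They occur in conjugate pairs, so there are at most $2m$ of them. Factoring $p(u)/p(0)$ gives, for $|u|\le M$,

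$$p(u)\gtrsim A_Q\prod_{|z_i|\le M+1}|u-z_i| ,$$

where the $z_i$ are the roots. If $m=0$, this is the first alternative. Otherwise the set $\{u\in[0,M]:p(u)\le y\}$ has length $\lesssim(y/A_Q)^{1/(2m)}$. Integration in polar coordinates proves the second alternative. ∎

Call $Q$ *flat* if $G\ge c_0A_Q$ on $Q$. Here $c_0$ is a sufficiently small constant; in particular, the first alternative of Lemma 5.1 implies flatness. All cubes are flat when $s\le2$.

**LEMMA 5.2.** $\displaystyle\sum_{Q\text{ not flat}}|Q|\,t_Q/\delta\lesssim1$.

PROOF. We may assume $s>2$ and discard the cubes with $t_Q\le\Lambda\delta$, for a large constant $\Lambda$. By Vitali's lemma, $\mathbb T$ is covered by balls $B=B(x_0,c_1t)$, with $t=\tau(x_0)$, whose total volume is bounded. A remaining cube that meets $B$ has $t_Q\asymp t$ and $Q^*\subset2B$. It suffices to show that at most $C(t/\delta)^{d-1}$ of these cubes are not flat.

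If there is such a cube, then $t>\delta$, so $|D^jg(x_0)|=t^{s-j}$ for some $j$. If $j=0$, all the cubes in question are flat by (5.1). Otherwise the form $e\mapsto\partial_e^jg(x_0)$ has modulus $\asymp t^{s-j}$ on a spherical cap of fixed size. Choose unit vectors $e_1,\dots,e_d$ in that cap with determinant bounded away from zero. By (5.1), for small $c_1$, each $\partial_{e_i}^jG$ has constant sign and modulus $\asymp t^{s-j}$ on $2B$.

Let $F$ be the restriction of $G$ to a chord of $2B$ parallel to some $e_i$. By Rolle's theorem, $F',\dots,F^{(j-1)}$ have at most $j^2$ zeros in all. We claim that

$$|F'(x)|\lesssim F(x)/w\tag{5.2}$$

if $x$ is at distance more than $w$ from these zeros and from the ends of the chord.

To see this, suppose that a function $u$ has no zero on an interval of length $2w$, and that $u'$ has constant sign and varies by at most a factor $M$ there. On the middle half, $|u|\ge(w/2)\inf|u'|$. Hence $|u'|\le2M|u|/w$ on that half, and $u$ varies on it by at most a factor $e^{2M}$. Applying this in turn to $u=F^{(j-1)},\dots,F$ proves (5.2).

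By (5.2) and Fubini's theorem, for any fixed $c_2>0$ the set

$$\Omega=\{x\in2B:\ \delta\max_i|\partial_{e_i}G(x)|\ge c_2G(x)\}$$

has volume $\lesssim\delta t^{d-1}$.

Now let $Q$ be not flat. Then $\delta^s<c_0A_Q$, and $G$ oscillates by at least $A_Q/2$ on $Q^*$. A Taylor polynomial $\Pi$ of $G$ satisfies

$$|G-\Pi|+\delta|\nabla G-\nabla\Pi|\lesssim c_0A_Q\quad\text{on }Q^*.$$

By equivalence of norms on polynomials, $\delta\max_i|\partial_{e_i}\Pi|\gtrsim A_Q$ on a fixed fraction of $Q^*$. For suitable $c_2$ and small $c_0$, that part of $Q^*$ lies in $\Omega$. The sets $Q^*$ have bounded overlap, so the required count follows. ∎

PROOF OF THEOREM 5.1. *Upper bound.* We start with the elementary argument behind Singh's lemma [15]. Separating the cases $|\hat g-g|>g/2$ and $|\hat g-g|\le g/2$ gives

$$|r^*-r|\le\min\{2,\ 4(|\hat h-h|+|\hat g-g|)/g\}.$$

On $Q$, the mean square errors of $\hat h$ and $\hat g$ are $\lesssim\delta^{2s}+\nu A_Q$. Considering $g\le\delta^s$ and $g>\delta^s$ in turn, we obtain

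$$g\,\mathrm E(r^*-r)^2\lesssim\delta^s+\min(G,\nu A_Q/G).$$

On a flat cube the last term is $\lesssim\nu$. On any other cube, split the integral at the levels $G=2^i\sqrt{\nu A_Q}$, $i\ge0$. Lemma 5.1 gives

$$\int_Q\min(G,\nu A_Q/G)\lesssim|Q|\,\nu^{\frac12+\frac1{4m}}\big(t_Q^{s-2m}\delta^{2m}\big)^{\frac12-\frac1{4m}}.$$

By Lemma 5.2, the sum of these integrals is at most a constant times

$$\max_{1\le m<s/2}\ \max_{\delta\le t\le1}\ \frac\delta t\,\nu^{\frac12+\frac1{4m}}\big(t^{s-2m}\delta^{2m}\big)^{\frac12-\frac1{4m}}.$$

The expression is a power of $t$, so its maximum occurs at an endpoint. At $t=\delta$ it is at most $\nu+\delta^s$. At $t=1$ it equals $(\delta^{2m}\nu)^{(2m+1)/(4m)}$. Since the risk never exceeds four, the upper bound follows.

*Lower bound.* Let $Y=r(X)+\xi$, where $\xi$ is independent of $X$ with density $2\cos^2\pi u$ on $[-1/2,1/2]$. Its Fisher information is $I_0=4\pi^2$. The parameters $\theta,\theta'$ below are drawn independently from the same density.

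We use two standard inequalities. The van Trees inequality [10] says that an estimate of $\theta$ from $\theta v+\xi'$, where $\xi'$ is independent of $\theta$ and has information $I$, has mean square error at least $1/(I_0+v^2I)$. Stam's inequality [17] says that reciprocal Fisher information is superadditive over independent summands.

Put $K_i=K((X_i-x)/\delta)$. If $r=\theta\varphi$ for a known function $\varphi$, these inequalities give

$$\mathrm E\big[(\hat r(x)-r(x))^2\mid X_1,\dots,X_n\big]\ge\frac{\varphi(x)^2}{I_0\big(1+(\sum K_i\varphi(X_i))^2/\sum K_i^2\big)}.\tag{5.3}$$

We treat the terms of $\Psi_n$ separately. Below, $\Lambda$ is a large constant and $\psi$ is the density from the proof of Theorem 4.2.

(a) *The term $\nu$.* Put $y=\min(1,\nu)$, $g=y+(1-y)\psi$ and $h=\theta y$. For $|x_1|\le1/8$, the window $B(x,\delta)$ is empty with probability bounded below. Thus (5.3) gives a Bayes risk $\gtrsim y$. From now on we may assume $\nu\le1$.

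(b) *The term $\delta^s$.* By (a), we may assume $\delta^s\ge\Lambda\nu$. Take the same $g$ with $y=\delta^s$, and put

$$h=y(\theta+\alpha\theta'\phi)/2,\qquad\phi(x)=\cos(2\pi\lceil\Lambda/\delta\rceil x_1).$$

The constant $\alpha\in(0,1]$ is chosen so that $\|h\|_s\le L$. For $|x_1|\le1/8$, the sum $\sum K_i$ has mean $y/\nu$. By the Riemann–Lebesgue lemma, for large $\Lambda$ the mean of $\sum K_i\phi(X_i)$ is at most $y/(16\nu)$ in absolute value. Both variances are $\lesssim y/\nu$. Hence $v=\sum K_i\phi(X_i)/\sum K_i$ is well defined and satisfies $|v|\le1/4$ with probability at least $1/2$.

Even if the errors are revealed along with the design, $\hat h(x)$ gives only $\theta+\alpha v\theta'$. By the van Trees inequality, the expected conditional variance of $\theta'$ given this quantity is bounded below. But

$$2r(x)=(\theta+\alpha v\theta')+\alpha(\phi(x)-v)\theta'.$$

The Bayes error is therefore bounded below wherever $|x_1|\le1/8$ and $\phi(x)\ge1/2$. Integration against $g$ gives a risk $\gtrsim\delta^s$.

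(c) *The term with index $m$.* If $\delta^{2m}<\Lambda\nu$, this term is $\lesssim\nu$ and is covered by (a). Otherwise define $w\le\delta$ by $w^{4m}=\delta^{2m}\nu$. Take

$$g\propto w^{2m}+\sin^{2m}\pi x_1,\qquad r=\theta\varphi,\qquad\varphi=\frac{w^{2m}}{w^{2m}+\sin^{2m}\pi x_1}.$$

Then $h$ is constant. Let $|x_1|\le w$ and $N=\delta^{2m}/\nu\ge\Lambda$. Since $\inf_a\int K(u)^2(u_1+a)^{2m}du>0$, the mean of $\sum K_i^2$ is $\gtrsim N$. Its variance is at most a constant times its mean. Also

$$\mathrm E\Big|\sum K_i\varphi(X_i)\Big|\lesssim w^{2m}/\nu=\sqrt N .$$

By the inequalities of Chebyshev and Markov, the denominator in (5.3) is bounded with probability at least $1/2$. Since $\varphi(x)\gtrsim1$, the Bayes risk is at least a constant times

$$\mu\{|x_1|\le w\}\asymp w^{2m+1}=(\delta^{2m}\nu)^{(2m+1)/(4m)}.\qquad∎$$

**COROLLARY 5.1.** *Under the conditions of Theorem 5.1, with $L\ge L_0(s,d)$, some choice of $\delta$ makes $r^*$ attain the minimax rate over $\mathcal P_\infty(s,L)$ if and only if $s\le6$. For $s>6$, its best rate is exactly $n^{-6/7}$ when $d=1$ and $n^{-3/4}$ when $d=2$. For $s>6$ and $d\ge3$, its maximal risk is $\gtrsim n^{-3s/(4s+3d-6)}$ for every $\delta$.*

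PROOF. Put $s'=\min(s,6)$ and $\delta=n^{-1/(s'+d)}$. The term with index $m$ is at most $\delta^{s'}$ exactly when

$$s'\le\frac{2m(2m+1)}{2m-1}.$$

The right side is smallest at $m=1$, where it equals six. Hence $\Psi_n(\delta)\lesssim n^{-s'/(s'+d)}$.

Now let $s>6$. The term with $m=1$ is $(\delta^{2-d}/n)^{3/4}$. For $d=1$, its maximum with $\nu$ is at least $n^{-6/7}$. For $d\ge2$, its maximum with $\delta^s$ is at least $n^{-3s/(4s+3d-6)}$. Both exponents are smaller than $s/(s+d)$. ∎

## 6. Some concluding remarks

Singh and Ahmad [16] doubted that one rule for $c_n$ could suit all situations. For the prediction error, (2.5) is such a rule up to constants. Theorem 4.2 also shows that the factor $c^2$ in (3.1) cannot be removed.

They observed as well that, in practice, kernels of order five or more bring little benefit. Corollary 5.1 gives an exact counterpart in dimension one. Once the design density may vanish, the best maximal risk improves with the smoothness up to six and then stops. The obstruction is an ordinary quadratic zero of $g$. Near such a zero, the noise in $\hat h(x)$ comes from the well-populated parts of the window and hides the small value $h(x)$.

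The estimator $\tilde r$ uses exponentially many test functions, and we do not know whether an efficient algorithm satisfies (3.1). The local lower bound of Theorem 4.1 is proved for bounded responses only. Theorem 5.1 does not cover a numerator whose windowwidth varies with $x$ or is chosen from the data.
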